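# Sharp consistency conditions for generalized $C_p$ criteria with many explanatory variables and any number of responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oda (2020) gave sufficient conditions for the consistency of the scalar-type and ridge-type generalized $C_p$ criteria. There the number $p$ of responses may exceed the sample size $n$, but the number $k$ of explanatory variables is fixed and the errors have fourth moments. We let $k$ grow, allow a search over all subsets, and locate the critical penalties. For the scalar-type criterion we assume $n-k\to\infty$ and i.i.d. errors with tails of order $q>2$. The penalty then has to exceed an explicit function of $k$ and the covariance spectrum, and to dominate two further explicit terms. Normal and multivariate $t$ errors in a one-way layout show that these requirements are sharp. For the ridge-type criterion we assume exchangeable errors and an intercept in every model, but no moments. Let $\hat d$ be the effective degrees of freedom of the ridge covariance estimator and $h$ the maximal leverage. If both $\hat d$ and $n-k-\hat d$ dominate $nh\min\{k,\log^4n\}$, the critical penalty per variable is $(n-k)\hat d/(n-k-\hat d)$, and we decide consistency apart from boundary cases.

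## 1. Introduction

Let $Y$ be an $n\times p$ matrix of responses and $X$ a non-random $n\times k$ matrix of rank $k<n$. In the multivariate linear regression
$$Y=X\Theta+\mathcal E,$$
we wish to find the set $j_*$ of explanatory variables that affect the responses. A criterion is consistent if the subset $\hat j$ that minimizes it satisfies $P(\hat j=j_*)\to1$.

Most high-dimensional results assume $p+k<n$. Fujikoshi *et al.* (2014) treated AIC-type and $C_p$-type criteria under normality. Oda and Yanagihara (2020) let $k$ grow for the kick-one-out method, again under normality. Bai *et al.* (2018; 2025) let $p$ and $k$ be proportional to $n$, for standardized errors with i.i.d. entries and finite fourth moments.

For $p>n$, Katayama and Imori (2014) obtained consistent criteria under normality. Oda (2020) removed normality by using the scalar-type criterion $SGC_p$, with penalty $\alpha$, and the ridge-type criterion $RGC_p$, with penalty $p\alpha$ and ridge parameter $\lambda$. For fixed $k$, finite fourth moments and signals of order $n$, Theorems 1 and 3 of that paper give consistency when
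$$SGC_p:\ \alpha\to\infty,\ \frac\alpha n\to0;\qquad RGC_p:\ \frac{p\alpha}{\lambda}\to\infty,\ \frac{(1+\lambda^{-1})p\alpha}{n}\to0. \tag{1}$$
Under a sphericity-type assumption, divergence may be replaced by a limit greater than one. Oda (2023) gave sufficient conditions for a ridge-type kick-one-out method with growing $k$. These results do not locate the critical penalty. Moreover, (1) forces $\lambda=o(n)$, and sphericity fails for strongly spiked covariance matrices.

For $p=1$, the penalty $2\log k$ goes back to Foster and George (1994). Kim *et al.* (2012) obtained consistency with penalties polynomial in $k$ under finitely many moments and a sparse eigenvalue condition. Zhang *et al.* (2026) avoided eigenvalue conditions for sub-Weibull errors.

This paper determines the critical penalties of both criteria in the framework
$$n-k\to\infty,\qquad k\ge2,\qquad p\ge1\ \text{arbitrary}. \tag{2}$$
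All parameters, and the error law, may depend on $n$.

For $SGC_p$ we assume i.i.d. errors with tails of order $q>2$. The critical penalty is a spectral quantity $\tau$, which ranges from $1$ to about $2\log k$. It is accompanied by a heavy-tail term that shrinks with the leverage and with the independence among the responses. Sufficiency holds for every design, and necessity is proved for particular designs and error laws.

For $RGC_p$ we assume exchangeable errors, an intercept, and a condition that can be read from the data. We then expand the criterion uniformly over all subsets. The expansion needs no moments and no sphericity, and it allows $\lambda$ of order $n$. Its centering is known for ridge-regularized tests of a fixed hypothesis under independent-component models (Chen *et al.*, 2011; Li *et al.*, 2020). What is new here is its validity for arbitrary exchangeable errors and for all subsets at once.

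The proofs use an inequality of Delyon (2009), Gaussian mixing as in de la Peña *et al.* (2004) and Hsu *et al.* (2012), and the matrix Poincaré method of Huang and Tropp (2021).

Section 2 gives the notation and assumptions. Section 3 contains the results, and Section 4 evaluates them in examples. Section 5 discusses their limits. The longer proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Models and Criteria

For $j\subset\omega=\{1,\dots,k\}$, let $k_j=\#j$, let $X_j$ consist of the columns of $X$ indexed by $j$, and let $P_j$ be the projection onto their span. The true model is
$$Y=X_*\Theta_*+\mathcal E,\qquad \mathcal E=(\varepsilon_1,\dots,\varepsilon_n)',$$
where $X_*=X_{j_*}$. Write $k_*=k_{j_*}$ and $P_*=P_{j_*}$. The Euclidean and Frobenius norms are denoted by $\|\cdot\|$ and the operator norm by $\|\cdot\|_{\rm op}$. Put
$$m=n-k,\qquad h=\max_i(P_\omega)_{ii},\qquad S=\frac{Y'(I_n-P_\omega)Y}{m},\qquad S_\lambda=S+\frac{\operatorname{tr}S}{\lambda}I_p,$$
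where $\lambda>0$ is non-random. Note that $k/n\le h\le1$. The criteria are
$$SGC_p(j)=\frac{\|(I_n-P_j)Y\|^2}{\operatorname{tr}S}+\alpha k_j,\qquad RGC_p(j)=\operatorname{tr}\{Y'(I_n-P_j)YS_\lambda^{-1}\}+p\alpha k_j.$$
They are minimized over a family $\mathcal J$, which may have exponentially many members. Let $\mathcal J_-=\{j\in\mathcal J:j\not\supset j_*\}$ and
$$\Delta_j=\Theta_*'X_*'(I_n-P_j)X_*\Theta_*,\qquad \delta_j^2=\operatorname{tr}\Delta_j .$$
A minimum over an empty set is $+\infty$.

### 2.2. Assumptions for Consistency

The first two assumptions are used for $SGC_p$.

**A1.** $j_*\in\mathcal J$.

**A2.** The $\varepsilon_i$ are i.i.d. with covariance $\Sigma\ne O$, and $\varepsilon_i=\sum_{a=1}^N\varepsilon_i^{(a)}$. The $nN$ vectors $\varepsilon_i^{(a)}$ are independent, with mean zero and covariances $\Sigma_a$. For fixed $q>2$ and $M\geq 1$,
$$P\big(\|\varepsilon_i^{(a)}\|>y(\operatorname{tr}\Sigma_a)^{1/2}\big)\le My^{-q}\qquad(y>0).$$

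Put $\beta=\max_a\operatorname{tr}\Sigma_a/\operatorname{tr}\Sigma$. The choice $N=\beta=1$ imposes no structure, and with $q=4$ it is implied by Oda's fourth moment assumption. If $\varepsilon_i=\Sigma^{1/2}u_i$ and $u_i$ has independent standardized coordinates with bounded $q$th moments, we may take $\beta=\max_a(\Sigma)_{aa}/\operatorname{tr}\Sigma$. For normal errors $\beta$ can be taken arbitrarily small.

Let $\sigma_1\ge\dots\ge\sigma_p$ be the eigenvalues of $\Sigma/\operatorname{tr}\Sigma$, and define
$$\psi(x)=\inf_{0<t<1/\sigma_1}\frac{2x-\sum_a\log(1-t\sigma_a)}{t},\qquad \tau=\psi(\log k),$$
$$L^2=k^{2/q}(h\beta)^{1-2/q},\qquad \Gamma=\min_{j\in\mathcal J_-}\frac{\delta_j^2}{\#(j_*\setminus j)\operatorname{tr}\Sigma}.$$
From $u\le-\log(1-u)\le u+u^2/\{2(1-u)\}$ we get, as in Laurent and Massart (2000),
$$\max\{1,2\sigma_1\log k\}\le\tau\le1+2\Big(\log k\sum_a\sigma_a^2\Big)^{1/2}+2\sigma_1\log k. \tag{3}$$

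For $RGC_p$, define the statistics
$$\hat d=\operatorname{tr}(SS_\lambda^{-1}),\qquad \hat\mu=\frac{m\hat d}{m-\hat d},\qquad\hat\nu=\min\{\hat d,m-\hat d\},$$
with $\hat d=0$ if $S=O$. Put $g=\min\{k,\log^4n\}$.

**A3.** The rows of $\mathcal E$ are exchangeable. The first column of $X$ is $1_n$, and every $j\in\mathcal J$ contains $1$.

**A4.** $\hat\nu/(gnh)\to\infty$ in probability.

Assumption A3 involves no moments, and A4 involves only observable quantities. For a balanced design, meaning $h=O(k/n)$, A4 holds if $\hat\nu$ dominates $k\log^4n$. If also $k$ is fixed, A4 says that $\hat\nu\to\infty$.

## 3. Main Results

### 3.1. Conditions for Consistency of the $SGC_p$ Criterion

Chebyshev's inequality cannot be summed over exponentially many subsets. We replace it by the following bound, whose constant is free of $n$, $p$ and $k$ (proof in Appendix A).

**Lemma 1.** *Suppose that A2 holds. Consider a family of pairs $(Q,s)$, where $Q$ is an orthogonal projection with range in the column space of $X$, and $s\ge\max\{1,\operatorname{rank}Q\}$ is an integer. Assume that there are at most $2k^s$ pairs for each $s$. Put $T=\max\|Q\mathcal E\|^2/(s\operatorname{tr}\Sigma)$. For every $\eta\in(0,1)$ there is $C=C(\eta,q,M)$ such that*
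$$P\big(T>(1+\eta)\tau+C(\sigma_1+L^2)\big)\le\eta .$$

In this subsection $\alpha$ is non-random. The next theorem is proved in Appendix B.

**Theorem 1.** *Suppose that A1 and A2 hold. The $SGC_p$ criterion is consistent under (2) if*
$$\liminf\frac\alpha\tau>1,\qquad\frac{\alpha}{\sigma_1}\to\infty,\qquad\frac\alpha{L^2}\to\infty, \tag{4}$$
*and*
$$\liminf\frac\Gamma\alpha\cdot\frac{\sqrt\alpha-\sqrt\tau}{\sqrt\alpha+\sqrt\tau}>1. \tag{5}$$

Given (4), condition (5) holds if $\alpha/\Gamma\to0$. If $\tau/\alpha\to0$, it reduces to $\liminf\Gamma/\alpha>1$.

For fixed $k$, the quantities $\tau,\sigma_1,L$ are bounded, and Oda's assumptions give $\liminf\Gamma/n>0$. For i.i.d. errors Theorem 1 therefore contains the $SGC_p$ part of (1). If moreover $\sigma_1\to0$ and $h\beta\to0$, then any constant $\alpha>1$ satisfies (4).

The next theorem shows that each part of (4) is needed (proof in Appendix C).

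**Theorem 2.** *Suppose that A1 holds, that $k_*\le k/2$, and that $\mathcal J$ contains $j_*\cup\{\ell\}$ for every $\ell\notin j_*$. Let the $SGC_p$ criterion be consistent under (2).*

(i) *If the errors are i.i.d. $N_p(0,\Sigma)$ and the columns of $(I_n-P_*)X_{j_*^c}$ are orthogonal, then $\alpha/\sigma_1\to\infty$ and $\liminf\alpha/\tau\ge1$.*

(ii) *Let the columns of $X$ be indicators of disjoint groups of common size $1/h$. Let the $\varepsilon_i^{(a)}$ be i.i.d. multivariate $t$ vectors with $q$ degrees of freedom and covariance $\Sigma/N$. Then A2 holds with $\beta=1/N$, and $\alpha/L^2\to\infty$.*

(iii) *If A2 holds and $\alpha\to\infty$, then $\liminf\delta_j^2/\{(k_*-k_j)\alpha\operatorname{tr}\Sigma\}\ge1$ for every sequence $j\in\mathcal J$ with $j\subsetneq j_*$.*

The one-way layout in (ii) also satisfies the design condition in (i). Consider this layout, all subsets, and $\alpha/\Gamma\to0$. Then (4) is necessary and sufficient for consistency under all error laws satisfying A2 with given $\Sigma$, $q$, $\beta=1/N$ and large enough $M$. The only undecided case is $\liminf\alpha/\tau=1$.

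### 3.2. Conditions for Consistency of the $RGC_p$ Criterion

Oda bounded $S_\lambda^{-1}$ by its extreme eigenvalues. We use instead the exchangeability of the ridge hat matrix, through the following lemma (proof in Appendix D).

**Lemma 2.** *Let $n\ge3$. Let $U$ have at most $k$ orthonormal columns, with $U'1_n=0$ and squared row norms at most $h$. Let $H$ be an $n\times n$ matrix with $O\preceq H\preceq I_n$ and $H1_n=0$. Put $d=\operatorname{tr}H$ and $\nu=\min\{d,n-1-d\}$. For a uniform random permutation $\pi$, let $H^\pi=(H_{\pi(a)\pi(b)})$. Then, for an absolute constant $C$,*
$$E\Big\|U'H^\pi U-\frac d{n-1}I\Big\|_{\rm op}\le C\Big(\sqrt{\frac{gh\nu}n}+gh\Big).$$

It implies that every direction contributes the same amount $\hat\mu$ of noise (proof in Appendix E).

**Lemma 3.** *Suppose that A3 and A4 hold. Then*
$$\operatorname{tr}(Y'QYS_\lambda^{-1})=(1+o_p(1))\big\{\operatorname{tr}(\Theta_*'X_*'QX_*\Theta_*S_\lambda^{-1})+\hat\mu\operatorname{rank}Q\big\},$$
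*uniformly over all orthogonal projections $Q$ with range in the column space of $X$ and with $Q1_n=0$.*

Put $\hat\delta_j^2=\operatorname{tr}(\Delta_jS_\lambda^{-1})$, and apply Lemma 3 to $P_{j\cup j_*}-P_j$ and $P_{j\cup j_*}-P_*$. With $\triangle$ denoting symmetric difference, we obtain, uniformly in $j\in\mathcal J$,
$$RGC_p(j)-RGC_p(j_*)=\hat\delta_j^2+(p\alpha-\hat\mu)(k_j-k_*)+o_p(1)\{\hat\delta_j^2+\hat\mu\,\#(j\triangle j_*)\}. \tag{6}$$
The remainder does not involve $\alpha$, so $\alpha$ may depend on the data in Theorems 3 and 4. Define
$$\hat\Psi=\min_{j\in\mathcal J\setminus\{j_*\}}\frac{\hat\delta_j^2+(p\alpha-\hat\mu)(k_j-k_*)}{\hat\delta_j^2+\hat\mu\,\#(j\triangle j_*)},\qquad\hat\Gamma=\min_{j\in\mathcal J_-}\frac{\hat\delta_j^2}{\#(j_*\setminus j)}.$$

**Theorem 3.** *Suppose that A1, A3 and A4 hold. If $P(\hat\Psi\ge c)\to1$ for some $c>0$, the $RGC_p$ criterion is consistent. In particular, it is consistent if, for some $c>0$ and with probability tending to one,*
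$$(1+c)\hat\mu\le p\alpha\le\frac{\hat\mu+\hat\Gamma}{1+c}. \tag{7}$$

*Proof.* The first claim follows from (6). Put $k_-=\#(j_*\setminus j)$ and $k_+=\#(j\setminus j_*)$. Under (7), the numerator in $\hat\Psi$ is
$$(\hat\delta_j^2+k_-\hat\mu-k_-p\alpha)+k_+(p\alpha-\hat\mu)\ge\frac c{1+c}(\hat\delta_j^2+k_-\hat\mu)+ck_+\hat\mu .$$
Hence $\hat\Psi\ge c/(1+c)$. □

**Theorem 4.** *Suppose that A1, A3 and A4 hold, and let $c>0$. If $P(\hat\Psi\le-c)\to1$, then $P(\hat j=j_*)\to0$ for the $RGC_p$ criterion. If $\omega\in\mathcal J$ and $P(p\alpha\le(1-c)\hat\mu)\to1$, then $P(\hat j=\omega)\to1$.*

*Proof.* The first claim follows from (6). For the second, Lemma 3 gives $RGC_p(j)-RGC_p(\omega)\ge(k-k_j)\{(1-o_p(1))\hat\mu-p\alpha\}$ uniformly in $j$. □

Thus the sign of $\hat\Psi$ decides consistency for every design satisfying A3 and A4, unless $\hat\Psi$ approaches zero. The data-driven penalty $p\alpha=2\hat\mu$ is consistent as soon as $P(\hat\Gamma\ge(1+c)\hat\mu)\to1$.

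Jensen's inequality gives $\hat d\le m\lambda/(m+\lambda)$, that is, $\hat\mu\le\lambda$. Also $\hat\delta_j^2\ge\delta_j^2/\{(1+\lambda^{-1})\operatorname{tr}S\}$. Oda's conditions under sphericity correspond to inserting these two bounds in (7).

The expansion extends to the two ends of the ridge path (proof in Appendix F).

**Corollary 1.** *Suppose that A1 and A3 hold.*

(i) *If $\operatorname{tr}S/(gnh\|S\|_{\rm op})\to\infty$ in probability, then Theorems 3 and 4 hold for $SGC_p$, with $(p\alpha,\hat\mu,\hat\delta_j^2)$ replaced by $(\alpha,1,\delta_j^2/\operatorname{tr}S)$.*

(ii) *If $S$ is almost surely nonsingular and $\min\{p,m-p\}/(gnh)\to\infty$, they hold for the usual generalized $C_p$ criterion, with $S_\lambda$ replaced by $S$ and $\hat\mu$ by $mp/(m-p)$.*

When A3 or A4 fails, the results of Subsection 3.1 can be transferred instead (proof in Appendix F).

**Theorem 5.** *Suppose that A1, A2 and (2) hold and that $\alpha$ is non-random.*

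(i) *For any $\lambda$, the $RGC_p$ criterion is consistent if $p\alpha/\lambda$ satisfies (4) in place of $\alpha$, and $(1+\lambda^{-1})p\alpha/\Gamma\to0$.*

(ii) *Put $G_0=\Sigma+\lambda^{-1}(\operatorname{tr}\Sigma)I_p$ and $d_0=\operatorname{tr}(\Sigma G_0^{-1})$. Assume that $G_0^{-1/2}\varepsilon_i$ also satisfies A2, and that $d_0=o(m^\kappa)$ for some $0<\kappa<\min\{1/2,1-2/q\}$. Then Theorems 1 and 2 hold for $RGC_p$, with $\alpha$ replaced by $p\alpha/d_0$ and all population quantities computed from $YG_0^{-1/2}$.*

For i.i.d. errors, part (i) contains the $RGC_p$ part of (1).

## 4. Examples

The following evaluations are analytic. No simulations are reported.

**4.1. Fourth moments only.** Take $q=4$ and $N=1$, and assume $\liminf\Gamma/n>0$. Then $L^2=(kh)^{1/2}$. By Theorem 1, $\alpha=n^{3/4}$ is consistent for every design, every $p$ and every $k$ with $n-k\to\infty$.

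For a balanced design, $L^2$ has order $k/\sqrt n$. Oda's choice $\alpha=\log n$ is then consistent if $k=o(\sqrt n\log n)$ and $\limsup\tau/\log n<1$. By Theorem 2(ii), this bound on $k$ cannot be improved under A2.

**4.2. Spherical normal errors.** If $\Sigma=I_p$, then $\tau>1$ solves $\tau-1-\log\tau=2(\log k)/p$. Let $p\to\infty$ and $\Gamma\to\infty$. Then $SGC_p$ with $\alpha=2$ is consistent if $\limsup(\log k)/p<(1-\log2)/2$. In the setting of Theorem 2(i), it is inconsistent if this upper limit exceeds $(1-\log2)/2$.

**4.3. A strongly spiked covariance matrix.** Let the errors be normal with $\Sigma=(1-\rho)I_p+\rho1_p1_p'$, where $\rho\in(0,1)$ is fixed, and let $p/n\to\infty$. Let $X$ have orthogonal columns with entries $\pm1$, the first being $1_n$. Let $\mathcal J$ consist of all subsets containing $1$. Assume $2\le k_*\le k/2$, $\Theta_*1_p=0$, and $\Gamma\to\Gamma_0\in(0,\infty)$.

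No non-random $\alpha$ makes $SGC_p$ consistent. Indeed, $\sigma_1\to\rho$, so Theorem 2(i) requires $\alpha\to\infty$, which contradicts Theorem 2(iii).

Now take $\lambda=O(n)$ with $gk=o(\lambda)$. We have $\operatorname{tr}S/p\to1$ in probability, and all but one of the $m$ nonzero eigenvalues of $mS$ equal $(1-\rho)p(1+o_p(1))$. Hence A4 holds and $\hat\mu=(1-\rho)\lambda(1+o_p(1))$.

The range of $S$ lies in the sum of the span of $1_p$ and a uniformly random $m$-dimensional subspace of $1_p^\perp$. It is therefore asymptotically orthogonal to the row space of $\Theta_*$, and $\hat\delta_j^2=(1+o_p(1))\lambda\delta_j^2/p$ uniformly in $j$.

By Theorems 3 and 4, $RGC_p$ with $p\alpha=\alpha_0\lambda$ is consistent if
$$1-\rho<\alpha_0<1-\rho+\Gamma_0,$$
and inconsistent if $\alpha_0$ lies outside the closed interval. So the ridge removes the effect of the spike, which is the difficulty raised at the end of Oda (2020).

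## 5. Conclusions and Discussions

We have located the critical penalty of $SGC_p$ under A2, and that of $RGC_p$ under A3 and A4 or under the assumptions of Theorem 5(ii). The number of explanatory variables may grow, and $p$ is unrestricted.

Several limits remain:

- Boundary cases are not decided.
- Necessity in Theorem 2 concerns particular designs and error laws. We do not claim that (5) is sharp when $\alpha$ has the same order as $\tau$.
- A4 forces $k=o(n)$. When neither A4 nor Theorem 5(ii) applies, we have only the sufficient condition of Theorem 5(i).
- We assume independent or exchangeable errors, whereas Oda assumes that certain mixed moments factorize.
- Theorem 1 recovers Oda's constant-penalty result under sphericity only when $h\beta\to0$.

## Appendix

### A. Proof of Lemma 1

Normalize $\operatorname{tr}\Sigma=1$. All constants depend only on $\eta,q,M$. Write $P_\omega=UU'$ with $U'U=I_k$, and let $v_i'$ be the rows of $U$. For $\iota=(i,a)$ put
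$$z_\iota=v_i\otimes\varepsilon_i^{(a)},\qquad h_\iota=\|v_i\|^2\operatorname{tr}\Sigma_a .$$
Then $\|Q\mathcal E\|=\|\tilde Q\sum z_\iota\|$, where $\tilde Q=U'QU\otimes I_p$ is a projection. Moreover,
$$\sum h_\iota=k,\qquad h_\iota^{q/2}\le h_\iota L^q/k,\qquad P(\|z_\iota\|>y)\le Mh_\iota^{q/2}y^{-q}.$$

*Step 1: truncation.* Let $\gamma=k^{1/(6q)}$, $L_0=L/\gamma$ and $\mathcal I=\{\iota:\|z_\iota\|>L_0\}$. Put
$$\zeta_\iota=z_\iota1(\iota\in\mathcal I)=v_i\otimes f_\iota,\qquad\xi_\iota=z_\iota-\zeta_\iota+E\zeta_\iota ,$$
with $f_\iota=0$ for $\iota\notin\mathcal I$. Then $E\xi_\iota=0$ and $\|\xi_\iota\|\le2L_0$. Integrating the tail bound gives
$$E\#\mathcal I\le M\gamma^q,\qquad E\|f_\iota\|^2\le\vartheta\operatorname{tr}\Sigma_a,\qquad\vartheta=C\gamma^{q-2}L^2/k .$$
Since $U'$ is a contraction, the Cauchy–Schwarz inequality yields
$$\Big\|\sum_\iota E\zeta_\iota\Big\|^2\le\sum_i\Big\|\sum_aEf_{(i,a)}\Big\|^2\le\vartheta E\#\mathcal I\le CL^2. \tag{A.1}$$

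*Step 2: the large terms.* By independence and $\|P_\omega\|^2=k$,
$$E\sum_{\iota\ne\iota'}(\zeta_\iota'\zeta_{\iota'})^2\le k\vartheta^2\le CL^4 .$$
Also $P(\max\|\zeta_\iota\|>yL)\le My^{-q}$. Hence, for large $K$ and with probability at least $1-\eta/4$, we have $\#\mathcal I\le K\gamma^q$ and the Gram matrix of the $\zeta_\iota$ has operator norm at most $KL^2$. On this event, $\|\sum_{\iota\in J}\zeta_\iota\|^2\le KL^2\#J$ for every set $J$.

For a pair $(Q,s)$ let $J_Q=\{\iota:\|\tilde Q\zeta_\iota\|>L\gamma^{-q}\}$. Markov's inequality gives
$$E\#J_Q\le s\vartheta\gamma^{2q}/L^2\le Csk^{-1/2}.$$
As $\#J_Q$ is a sum of independent indicators, $P(\#J_Q\ge Rs)\le\{eC/(R\sqrt k)\}^{Rs}$ for integers $R\ge2$. For large $R$, the sum of these bounds over all pairs is at most $\eta/4$.

Outside the exceptional events, splitting $\mathcal I$ into $J_Q$ and its complement gives, for all pairs,
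$$\Big\|\tilde Q\sum\zeta_\iota\Big\|\le(KRs)^{1/2}L+KL\le C\sqrt s\,L. \tag{A.2}$$

*Step 3: the quadratic variation of the small terms.* We have $\sum E\xi_\iota\xi_\iota'\preceq I_k\otimes\Sigma$. Let $D=\sum(\xi_\iota\xi_\iota'-E\xi_\iota\xi_\iota')$, and let $D^\flat$ be the $k\times k$ matrix of traces of its $p\times p$ blocks. The summands of both matrices have norm at most $4L_0^2$. Their second moments sum to at most $4L_0^2I_k\otimes\Sigma$ and $4L_0^2I_k$, respectively.

We use Theorem 7.7.1 of Tropp (2015). Suppose that independent centered symmetric matrices have norm at most $B$, and that their second moments sum to at most $V$. Put $v=\|V\|_{\rm op}$. Then, for $y\ge\sqrt v+B/3$, the largest eigenvalue of their sum exceeds $y$ with probability at most
$$4(\operatorname{tr}V/v)\exp\{-y^2/(2v+2By/3)\}.$$

For $D$, raise one top eigenvalue of $4L_0^2I_k\otimes\Sigma$ to $4L_0^2$. In both cases we then have $v=4L_0^2$ and $\operatorname{tr}V/v\le k+1$. Write $l=\log k$. With probability at least $1-\eta/4$,
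$$\lambda_{\max}(D),\ \lambda_{\max}(D^\flat)\le\chi:=C(L_0\sqrt l+L_0^2l). \tag{A.3}$$

*Step 4: the small terms.* For real $y$ we have $\exp(y-y^2/6)\le1+y+y^2/3$ (Delyon, 2009). Indeed, the logarithm of the right side divided by the left has derivative $y^3/\{9(1+y+y^2/3)\}$. By independence, for every vector $w$,
$$E\exp\Big\{w'\sum\xi_\iota-\tfrac12w'(I_k\otimes\Sigma+D/3)w\Big\}\le1, \tag{A.4}$$
and the matrix $I_k\otimes\Sigma+D/3$ is positive semidefinite.

Fix $(Q,s)$ with $r=\operatorname{rank}Q\ge1$. Use product coordinates on the range of $\tilde Q$, and let $z$ and $D_Q$ be the compressions of $\sum\xi_\iota$ and $D$. For $0<t<1/\sigma_1$, integrate (A.4) over a centered normal $w$ in this range with precision matrix $t^{-1}I-I_r\otimes\Sigma$. This gives
$$E\left[\frac{\det(I_p-t\Sigma)^{r/2}}{\det(I+tD_Q/3)^{1/2}}\exp\Big\{\tfrac12z'(t^{-1}I+D_Q/3)^{-1}z\Big\}\right]\le1 .$$

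Put $\phi(t)=-t^{-1}\log\det(I_p-t\Sigma)$. On (A.3), we have $\log\det(I+tD_Q/3)\le t\operatorname{tr}D_Q/3$ and $\operatorname{tr}D_Q\le s\chi$. Choose $x$ with $\sum_{s\ge1}2e^{-sx}\le\eta/4$, and apply Markov's inequality at level $e^{-s(l+x)}$ to each pair. Outside a further event of probability $\eta/4$, all pairs satisfy
$$\|z\|^2/s\le(1+t\chi)\{2(l+x)/t+\phi(t)+\chi\}. \tag{A.5}$$

It remains to choose the non-random $t$. Fix a small $c\in(0,1/2)$, let $t_0$ attain the infimum defining $\tau$, and put
$$t_1=\max\{t_0,c/\sigma_1\},\qquad t=\min\{t_1,c/\chi\}.$$
The function $\phi$ is increasing and $1\le\phi(t)\le(1-t\sigma_1)^{-1}$. Hence $2l/t_1+\phi(t_1)\le\tau/(1-c)$, and the right side of (A.5) is at most
$$(1+c)\Big\{\frac\tau{1-c}+\frac{2x\sigma_1}c+\frac{2(l+x)\chi}c+\chi\Big\}.$$
The last two terms in braces sum to at most
$$C(L_0l^{3/2}+L_0^2l^2)\le c+C'L_0^2l^3\le c\tau+C''L^2,$$
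because $l^3/\gamma^2$ is bounded. Combine this with (A.1) and (A.2), using $(a+b)^2\le(1+c)a^2+(1+c^{-1})b^2$. Taking $c$ small proves the lemma. □

### B. Proof of Theorem 1

**Lemma B.1.** *Under A2, for $0<\kappa<\min\{1/2,1-2/q\}$,*
$$|\operatorname{tr}S-\operatorname{tr}\Sigma|+\|S-\Sigma\|=O_p(m^{-\kappa}\operatorname{tr}\Sigma).$$

*Proof.* Let $\operatorname{tr}\Sigma=1$, $R=I_n-P_\omega$ and $r=1/(1-\kappa)$. Then $1<r<2$ and $2r<q$. The Marcinkiewicz–Zygmund inequality in Hilbert space and Minkowski's inequality give $E\|\varepsilon_i\|^{2r}\le C$. Now
$$m(S-\Sigma)=\sum_iR_{ii}(\varepsilon_i\varepsilon_i'-\Sigma)+\sum_{i\ne i'}R_{ii'}\varepsilon_i\varepsilon_{i'}'.$$
By symmetrization, the norm and the trace of the first sum have $r$th absolute moments at most $C\sum R_{ii}^r\le Cm$. Those of the second sum have second moments at most $2\|R\|^2=2m$. □

Normalize $\operatorname{tr}\Sigma=1$. Write $j_+=j\cup j_*$, $k_-=\#(j_*\setminus j)$ and $k_+=\#(j\setminus j_*)$. Apply Lemma 1 to the distinct pairs
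$$(P_{j_+}-P_*,\,k_+)\ \ (k_+\ge1),\qquad(P_{j_+}-P_j,\,k_-+k_+)\ \ (k_-\ge1).$$
There are at most $k^s$ pairs of each kind for each $s$. With $\alpha'=\alpha\operatorname{tr}S$,
$$\operatorname{tr}S\,\{SGC_p(j)-SGC_p(j_*)\}=\|(P_{j_+}-P_j)Y\|^2-\|(P_{j_+}-P_*)\mathcal E\|^2+\alpha'(k_+-k_-). \tag{B.1}$$

We claim that (B.1) is positive for all $j\ne j_*$ in $\mathcal J$ whenever, for some $c\in(0,1)$,
$$T\le c^2\alpha',\qquad\Gamma>\alpha'\frac{1+c}{1-c}. \tag{B.2}$$
This is immediate if $k_-=0$. Otherwise use $\|A+B\|^2\ge(1-c)\|A\|^2-(c^{-1}-1)\|B\|^2$. Then (B.1) is at least
$$(1-c)\delta_j^2-c(1-c)\alpha'(k_-+k_+)+(1-c^2)\alpha'k_+-\alpha'k_-\ \ge\ k_-\{(1-c)\Gamma-(1+c)\alpha'\}>0 .$$

Take $c^2=\tau/\alpha+\eta$ with a small fixed $\eta>0$. By Lemma B.1, $\alpha'/\alpha\to1$ in probability. Lemma 1 and (4) give the first inequality of (B.2) with probability tending to one. Since $\limsup\tau/\alpha<1$, condition (5) gives the second if $\eta$ is small enough. □

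### C. Proof of Theorem 2

Normalize $\operatorname{tr}\Sigma=1$. Let $u_\ell$, $\ell\notin j_*$, be the normalized columns of $(I_n-P_*)X_{j_*^c}$. Let $W=\sum\sigma_az_a^2$ with independent standard normal $z_a$. Consistency and Lemma B.1 imply that, for every $\eta>0$,
$$P\Big(\max_{\ell\notin j_*}\|\mathcal E'u_\ell\|^2\le(1+\eta)\alpha\Big)\to1. \tag{C.1}$$

(i) The variables in (C.1) are at least $k/2$ independent copies of $W$. Thus $kP(W>(1+\eta)\alpha)\to0$. Since $W\ge\sigma_1z_1^2$, it follows that $\alpha/\sigma_1\to\infty$.

Suppose that $\liminf\alpha/\tau<1$. For some $\eta\in(0,1)$ and along a subsequence, $y:=(1+\eta)\alpha\le(1-\eta)^2\tau$. Put $x=(1-\eta)\log k$. Choose $t\in(0,1/\sigma_1)$ so that $w_a=(1-t\sigma_a)^{-1}$ satisfies $\sum(w_a-1-\log w_a)=2x$. Then
$$\bar w:=\sum\sigma_aw_a=\frac{2x+\sum\log w_a}{t}\ge\psi(x)\ge(1-\eta)\tau\ge\frac y{1-\eta}.$$

Choose a constant $A>1$ such that
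$$w-1-\log\min\{w,A\}\le(1+\eta)(w-1-\log w)\qquad(w\ge1).$$
Under a new law $\tilde P$, let the $z_a$ be independent normal with variances $\min\{w_a,A\}$ and second moments $w_a$. The Kullback–Leibler divergence of $\tilde P$ from $P$ is at most $(1-\eta^2)\log k$. Under $\tilde P$, the variable $W$ has mean $\bar w$ and variance at most $4A\sigma_1\bar w$. As $\sigma_1/\bar w\le\sigma_1/\alpha\to0$, we get $\tilde P(W>y)\to1$.

The data-processing inequality gives
$$\tilde P(W>y)\log\frac1{P(W>y)}\le(1-\eta^2)\log k+\log2 .$$
Hence $kP(W>y)\ge1/4$ eventually, which is a contradiction.

(ii) Write $\varepsilon_i^{(a)}=\sqrt\beta\,R_{ia}\Sigma^{1/2}z_{ia}$, where $z_{ia}\sim N_p(0,I_p)$ and $R_{ia}^2\sim(q-2)/\chi_q^2$ are independent. For $y\ge1$, the probability $P(R_{ia}>y)$ lies between two positive multiples of $y^{-q}$. Together with $EW^{q/2}\le C_q$, this gives A2.

The groups $\ell\notin j_*$ contain at least $k/(2h\beta)$ of the $R_{ia}$. For any fixed $K\ge1$, the largest of these exceeds $K\{k/(h\beta)\}^{1/q}$ with probability bounded away from zero. Let $\ell$ be its group. Conditionally on all the $R_{ia}$, the variable $\|\mathcal E'u_\ell\|^2$ is distributed as $h\beta(\sum R_{ia}^2)W$, where the sum is over group $\ell$. On the above event the factor multiplying $W$ is at least $K^2L^2$.

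The Paley–Zygmund inequality gives $P(W\ge1/2)\ge1/12$. By (C.1), $\alpha\ge K^2L^2/4$ eventually, and $K$ was arbitrary.

(iii) With probability tending to one, $\|(P_*-P_j)Y\|^2\ge(k_*-k_j)\alpha\operatorname{tr}S$. Since $E\|(P_*-P_j)\mathcal E\|^2=k_*-k_j$, this implies
$$\delta_j/\sqrt{k_*-k_j}+O_p(1)\ge(\alpha\operatorname{tr}S)^{1/2}.$$
Divide by $\sqrt\alpha$. □

### D. Proof of Lemma 2

For a symmetric-matrix-valued function $f$ of $\pi$, put
$$\partial_{ab}f=f(\pi\circ(a\,b))-f(\pi),\qquad V_f=n^{-1}\sum_{a,b}(\partial_{ab}f)^2 .$$
We need the following form of the inequality of Huang and Tropp (2021). For odd $r$,
$$\{E\operatorname{tr}(f-Ef)^{2r}\}^{1/(2r)}\le r\,(E\operatorname{tr}V_f^r)^{1/(2r)}. \tag{D.1}$$

We recall its proof. The random transposition walk has spectral gap $2/n$ (Diaconis and Shahshahani, 1981), so $\operatorname{Var}f\le EV_f/4$ for scalar $f$. Let $\bar f=f(\pi)-f(\pi')$, with $\pi'$ an independent copy of $\pi$. Then $E\bar f^r=0$. Apply the variance bound in $\pi$ and in $\pi'$ to the entries of $\bar f^r$, and use
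$$\operatorname{tr}(A^r-B^r)^2\le\tfrac12r^2\operatorname{tr}\{(A-B)^2(A^{2r-2}+B^{2r-2})\}.$$
This last inequality follows from its scalar case by expanding in the eigenvectors of $A$ and $B$. We obtain $E\operatorname{tr}\bar f^{2r}\le\frac12r^2E\operatorname{tr}(V_f\bar f^{2r-2})$. Hölder's and Jensen's inequalities give (D.1).

Write $|f|_r=(E\|f\|_{\rm op}^r)^{1/r}$. For matrices of order at most $n$ and odd $r\ge\log n$, (D.1) yields
$$|f-Ef|_{2r}\le2r\,|V_f|_r^{1/2}. \tag{D.2}$$

Replacing $H$ by $I_n-n^{-1}1_n1_n'-H$ if necessary, we may assume $\nu=d$. Let $v_a'$ be the rows of $U$, let $e_a$ be the coordinate vectors, and put
$$F=U'H^\pi U,\qquad D=\sum_aH^\pi_{aa}v_av_a',\qquad y_a=U'H^\pi e_a .$$
Then $EF=dI/(n-1)$, $ED=dI/n$ and $\sum y_ay_a'\preceq F$. With $z=e_a-e_b$, $w=v_a-v_b$ and $y=y_a-y_b$,
$$\partial_{ab}F=-wy'-yw'+(z'H^\pi z)ww' .$$
Hence
$$(\partial_{ab}F)^2\preceq3\big\{\|y\|^2ww'+\|w\|^2yy'+(z'H^\pi z)^2\|w\|^2ww'\big\}. \tag{D.3}$$
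Here $\|w\|^2\le4h$ and $(z'H^\pi z)^2\le4(H^\pi_{aa}+H^\pi_{bb})$.

Taking traces in (D.3) gives
$$E\operatorname{tr}V_F\le ChE(\operatorname{tr}F+\operatorname{tr}D+kd/n)\le Ckhd/n .$$
So (D.1) with $r=1$ proves the lemma when $g=k$.

Otherwise let $r$ be the least odd integer with $r\ge\log n$. Put $\varphi=\max_a\|y_a\|^2/H_{aa}^\pi$, with $0/0=0$. From (D.3),
$$V_F\preceq C(\varphi+h)(D+dI/n)+ChF. \tag{D.4}$$

To bound $D$, note that $\partial_{ab}D=(H^\pi_{bb}-H^\pi_{aa})(v_av_a'-v_bv_b')$. Therefore $V_D\preceq Ch(D+dI/n)$, and (D.2) gives $|D|_{2r}\le C(d/n+hr^2)$.

To bound $\varphi$, put $y^{(c)}=\sum_bH_{c\,\pi(b)}v_b$, so that $\varphi=\max_c\|y^{(c)}\|^2/H_{cc}$. The vector $y^{(c)}$ has mean zero, and
$$n^{-1}\sum_{a,b}\|\partial_{ab}y^{(c)}\|^2\le16h(H^2)_{cc}\le16hH_{cc}.$$
Apply (D.2), with $2r+1$ in place of $r$, to the symmetric dilation of $y^{(c)}$, and sum the moments over $c$. This gives $|\varphi|_{2r}\le Chr^2$.

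Finally let $x=|F-EF|_{2r}$. By (D.2), (D.4) and the Cauchy–Schwarz inequality,
$$x^2\le Cr^2\{hr^2(d/n+hr^2)+h(x+d/n)\}.$$
Therefore $x\le C\{r^2(hd/n)^{1/2}+hr^3\}$, which proves the lemma when $g=\log^4n$. □

### E. Proof of Lemma 3

Since $k\le nh$, A4 implies $k=o_p(\hat\nu)$ and $k/n\to0$. We may work on the event $S\ne O$. Let $U$ be an orthonormal basis of the part of the column space of $X$ orthogonal to $1_n$. Put
$$\mathcal E_c=(I_n-n^{-1}1_n1_n')\mathcal E,\qquad Z=U'\mathcal E_c,\qquad W=mS,\qquad W_c=\mathcal E_c'\mathcal E_c=W+Z'Z .$$

*Step 1: an exchangeable ridge.* Let $\hat t=\operatorname{tr}W/\lambda$ and $t=\operatorname{tr}W_c/\lambda$. By exchangeability, $\|Z\|^2/\operatorname{tr}W_c$ has mean at most $(k-1)/(n-1)$. Hence $\hat t/t\to1$ in probability. The matrix $G=(W+tI_p)/m$ satisfies $(\hat t/t)G\preceq S_\lambda\preceq G$, so it suffices to prove the lemma with $G$ in place of $S_\lambda$.

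Put
$$A=W_c+tI_p,\qquad H=\mathcal E_cA^{-1}\mathcal E_c',\qquad d=\operatorname{tr}H .$$
Replacing $\hat t$ by $t$ changes each of $\hat d$ and $m-\hat d$ by a factor between $\hat t/t$ and $t/\hat t$. Replacing $W$ by $W_c$ then adds between $0$ and $k-1$ to the trace, since $Z'Z$ has rank at most $k-1$. Consequently
$$d/\hat d\to1,\qquad(n-1-d)/(m-\hat d)\to1\quad\text{in probability}. \tag{E.1}$$

*Step 2: the noise term.* Permuting the rows of $\mathcal E$ permutes the rows and columns of $H$ and leaves $d$ unchanged. We may thus apply Lemma 2, conditionally on $\mathcal E$, after an independent random permutation. By A4 and (E.1), the matrix $F=U'HU=ZA^{-1}Z'$ satisfies
$$\|F-dI/(n-1)\|_{\rm op}=o_p(\min\{d,n-1-d\}/n).$$
From $mG=A-Z'Z$ we have
$$ZG^{-1}=m(I-F)^{-1}ZA^{-1}. \tag{E.2}$$
Thus $ZG^{-1}Z'=m(I-F)^{-1}F$. By (E.1), all its eigenvalues equal $\hat\mu(1+o_p(1))$, uniformly.

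*Step 3: the cross term.* Let $\Pi$ be the projection onto the column space of $\mathcal E_cA^{-1}\Theta_*'$. It is equivariant under permutations, annihilates $1_n$, and has rank at most $k\le nh$. Lemma 2 gives $\|U'\Pi U\|_{\rm op}=O_p(gh)$.

For $\theta$ in the row space of $\Theta_*$,
$$\|\mathcal E_cA^{-1}\theta\|^2\le\theta'A^{-1}\theta\le\theta'G^{-1}\theta/m .$$
Hence (E.2) gives
$$\|ZG^{-1}\theta\|^2\le m\|(I-F)^{-1}\|_{\rm op}^2\,\|U'\Pi U\|_{\rm op}\,\theta'G^{-1}\theta=O_p(gnh/\hat\nu)\,\hat\mu\,\theta'G^{-1}\theta ,$$
where the $O_p$ factor does not depend on $\theta$. By A4 this factor is $o_p(1)$.

*Step 4: conclusion.* Write $Q=\sum_lUb_lb_l'U'$ with orthonormal $b_l$, and put $\theta_l=\Theta_*'X_*'Ub_l$. Then
$$\operatorname{tr}(Y'QYG^{-1})=\sum_l(\theta_l+Z'b_l)'G^{-1}(\theta_l+Z'b_l).$$
By Steps 2 and 3, the $l$th term is $(1+o_p(1))(\theta_l'G^{-1}\theta_l+\hat\mu)$, with one error bound for all $Q$ and $l$. □

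### F. Proofs of Corollary 1 and Theorem 5

*Corollary 1.* For (i), choose a non-random $\lambda$ such that $\lambda/(gnh)\to\infty$ and $\lambda\|S\|_{\rm op}/\operatorname{tr}S\to0$ in probability. Then $\lambda S_\lambda/\operatorname{tr}S\to I_p$ in operator norm, and $\hat d/\lambda\to1$, both in probability. Since $\operatorname{tr}S\le m\|S\|_{\rm op}$, we also have $\lambda/m\to0$. So A4 holds and $\hat\mu/\lambda\to1$. Divide the expansion of Lemma 3 by $\lambda$.

For (ii), choose $\lambda$ so large that $p\operatorname{tr}S/\{\lambda\,\lambda_{\min}(S)\}\to0$ in probability. Then $\|S^{-1/2}S_\lambda S^{-1/2}-I_p\|_{\rm op}$ and $\hat d-p$ tend to zero in probability, and Lemma 3 applies.

In both cases the proofs of Theorems 3 and 4 use nothing but the resulting expansion. □

*Theorem 5.* For (i), the matrix $B=(\operatorname{tr}S/\lambda)S_\lambda^{-1}$ has eigenvalues in $[(1+\lambda)^{-1},1]$. Moreover,
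$$RGC_p(j)/\lambda=\|(I_n-P_j)YB^{1/2}\|^2/\operatorname{tr}S+(p\alpha/\lambda)k_j .$$
The implication from (B.2) to positivity of (B.1) is deterministic, so it applies to $YB^{1/2}$. Multiplication by $B^{1/2}$ does not increase $T$, and it divides $\Gamma$ by at most $1+\lambda$. The proof of Theorem 1 gives the result.

For (ii), apply Lemma B.1 to the original and to the transformed errors. This gives
$$\|G_0^{-1/2}S_\lambda G_0^{-1/2}-I_p\|_{\rm op}\le\|G_0^{-1/2}(S-\Sigma)G_0^{-1/2}\|+|\operatorname{tr}S/\operatorname{tr}\Sigma-1|=o_p(1).$$
Hence $\|CS_\lambda^{-1/2}\|^2=(1+o_p(1))\|CG_0^{-1/2}\|^2$ uniformly over all matrices $C$ with $p$ columns. The transformed errors have total variance $d_0$, and linear maps preserve the normal and $t$ families. The arguments of Appendices B and C are unaffected by uniform factors $1+o_p(1)$, so they apply with penalty $p\alpha/d_0$. □
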